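\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{openquestion}[theorem]{Open Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\kTSN}{k\textsf{-TSN}}
\newcommand{\kDTSN}{k\textsf{-DTSN}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\title{Temporal Steiner Network Is NP-Hard to Approximate\\
Within $k^{1-\epsilon}$ for Polynomially Many Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $k$\textsf{-Temporal Steiner Network} ($\kTSN$), each of $k$ demands must be
routed in its own time frame, and an edge is paid for once however many frames
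use it. Routing the demands separately gives a $k$-approximation. Khodaverdian,
Weitz, Wu, and Yosef showed that this is optimal for constant $k$ unless
$\mathsf{P}=\NP$. We show that it remains nearly optimal when $k$ is polynomial
in the number $n$ of vertices: for every $\epsilon\in(0,1)$ there is a $\delta>0$
such that $\kTSN$ is $\NP$-hard to approximate within $k^{1-\epsilon}$ on
instances with $k\ge n^{\delta}$. In particular, the problem is $\NP$-hard to
approximate within a fixed power of $n$. This holds for undirected and for
directed graphs, with unit weights and a single source--sink pair. The reduction
is deterministic and does not use the PCP theorem.

We also prove polynomial-factor $\NP$-hardness on acyclic directed graphs when
the number of demands is unbounded. Finally, we extend the exact factor
$k-\epsilon$ to instances with $k\ge 2^{\log^{1-\epsilon}n}$, assuming that $\NP$
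has no quasipolynomial-time algorithms.
\end{abstract}

%======================================================================
\section{Introduction}

Approximation algorithms for Steiner problems work by finding edges that many
demands can share. In a temporal graph, the available edges change from one time
to the next, and shared edges are much harder to find. Khodaverdian, Weitz, Wu,
and Yosef~\cite{KWWY} proved that for any fixed number $k$ of demands, it is
$\NP$-hard to beat the ratio $k$ obtained by ignoring sharing altogether. A
theorem about fixed $k$ gives only constant hardness factors, however. It is
consistent with a ratio such as $\sqrt{k}\log n$, which would be far better than
$k$ on large instances. This paper rules out such ratios. We begin with the
relevant background.

\subparagraph*{Static Steiner problems}
In a single undirected graph, \textsf{Steiner Forest} has a
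$2$-approximation~\cite{AKR}. Its directed counterpart, \textsf{Directed Steiner
Network}, has an $O(k^{1/2+\epsilon})$-approximation for every fixed
$\epsilon>0$~\cite{CEGS,FKN}. Dodis and Khanna~\cite{DK} showed that the directed
problem cannot be approximated within $2^{\log^{1-\epsilon}n}$ unless $\NP$ has
quasipolynomial-time algorithms. The directed temporal problem inherits this
bound.

\subparagraph*{Temporal Steiner problems}
The hardness factor $k-\epsilon$ of~\cite{KWWY} (see also the journal
version~\cite{WKWY}) comes from a $k$-partite form of \textsf{Label Cover}. The
reduction creates an edge for each consistent $k$-tuple of labels. Its authors
point out that it needs $k$ to be fixed, and ask for bounds in terms of $n$ and
the number $T$ of frames. Kakimura, Madarasi, Matuschke, and Varga~\cite{KMMV}
study an equivalent problem, which they call the superset variant of
simultaneous paths. For unbounded $k$ they prove $\NP$-hardness within
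$(1-\epsilon)\ln k$. They also solve the problem exactly on acyclic directed
graphs when $k$ is fixed.

\subparagraph*{Creating gaps directly}
A polynomial $\NP$-hardness gap for \textsf{Label Cover} is only
conjectured~\cite{Mos}, so we create the gap directly from \textsf{3SAT}. There
are precedents for this. Marx~\cite{Marx} creates a gap for weighted monotone
circuit satisfiability using hash functions that are injective on any small
solution. Barto and Kozik~\cite{BK} prove hardness against constant-size lists
of labels without the PCP theorem. A recent OpenAI report obtains
polynomial-factor $\NP$-hardness for the nearest codeword problem (see the
account in~\cite{Gao}). Closest to our setting, Hajiaghayi and Yun~\cite{HY}
store short encodings of choices along a path and test them algebraically. They
exclude effectively subpolynomial ratios for \textsf{Directed Steiner Tree}
unless $\mathsf{FPT}=\mathsf{W[1]}$. Our proofs do not rely on these results.

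\medskip
We use the formulation of~\cite{KWWY}.

\begin{quote}
$k$\textsf{-Temporal Steiner Network} ($\kTSN$)\\
\textbf{Input:}
\begin{enumerate}
\item Undirected graphs $G_t=(V,E_t)$ for $t\in[T]$, called \emph{frames}, and a
nonnegative weight on each edge of the \emph{underlying graph}
$(V,\bigcup_t E_t)$.
\item $k$ \emph{demands}, each a triple $(a,b,t)\in V\times V\times[T]$.
\end{enumerate}
\textbf{Output:} A subgraph $\cH$ of the underlying graph, of least weight, such
that $\cH\cap G_t$ has a path from $a$ to $b$ for each demand $(a,b,t)$.
\end{quote}
The version with directed edges and paths is $\kDTSN$. Throughout, $n=|V|$, and
$k$ is part of the input.

\subsection{Our Results}

Section~\ref{sec:main} proves the following.

\begin{theorem}[Main Theorem]\label{thm:main}
For every $\epsilon\in(0,1)$ there is a $\delta=\Omega(\epsilon^4)$ such that
$\kTSN$ and $\kDTSN$ are $\NP$-hard to approximate within $k^{1-\epsilon}$ on
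instances with $k\ge n^{\delta}$. This holds even when all weights are $1$,
$T=k$, and the demands are $(a,b,1),\dots,(a,b,k)$ for a single pair $a,b$.
\end{theorem}

\begin{corollary}
For some absolute constant $\delta_0>0$, $\kTSN$ and $\kDTSN$ are $\NP$-hard to
approximate within $n^{\delta_0}$.
\end{corollary}

The corollary is the case $\epsilon=1/2$. Thus the hardness factor rises from an
arbitrary constant to a power of $n$, under the same assumption as
in~\cite{KWWY}. We know of no earlier polynomial-factor $\NP$-hardness for
$\kTSN$.

The exponent of $k$ in Theorem~\ref{thm:main} is optimal, because of the
$k$-approximation. It exceeds the exponent $1/2$ attainable in the static
directed problem. For undirected graphs the resulting bound $T^{1-\epsilon}$
also has the optimal exponent, since approximating \textsf{Steiner Forest} in
each frame gives ratio $2T$. Our constants $\delta$ and $\delta_0$ are very
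small, and we have not tried to optimize them.

Section~\ref{sec:dag} treats acyclic graphs. The main theorem of~\cite{KWWY}
also asserts hardness for fixed $k$ when the underlying graph is acyclic. By the
algorithm of~\cite[Theorem~3.3]{KMMV}, that clause cannot hold unless
$\mathsf{P}=\NP$. With unboundedly many demands, we obtain a polynomial gap.

\begin{theorem}\label{thm:dag}
For some absolute constant $\delta_1>0$, $\kDTSN$ with unbounded $k$ is
$\NP$-hard to approximate within $n^{\delta_1}$, even when the underlying graph
is acyclic.
\end{theorem}

Theorem~\ref{thm:main} gives up a factor $k^{\epsilon}$ in order to reach
polynomial $k$. For smaller, but still growing, $k$ this loss can be avoided.
Appendix~\ref{app:exact} shows this by adapting the reduction of~\cite{KWWY} and
applying known PCP theorems.

\begin{theorem}\label{thm:exact}
There is a constant $\gamma>0$ such that for every $\epsilon\in(0,1)$ the
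following hold for both $\kTSN$ and $\kDTSN$.
\begin{enumerate}
\item Approximation within $k-\epsilon$ is $\NP$-hard on instances with
$k\ge(\log n)^{\gamma}$.
\item Unless $\NP\subseteq\mathsf{DTIME}(n^{\mathrm{polylog}\,n})$, there is no
polynomial-time $(k-\epsilon)$-approximation on instances with
$k\ge 2^{\log^{1-\epsilon}n}$.
\end{enumerate}
\end{theorem}

%======================================================================
\section{Preliminaries}\label{sec:prelim}

Logarithms are binary. We reduce from a \textsf{3SAT} formula $\varphi$ with $m$
clauses, each having three literals. Fix an integer constant $p\ge3$, and set
\[
c=8p+3,\qquad u=40c^2 .
\]
Let $q$ be the least power of two with $q\ge m^2$, and set
\[
k=q^{p},\qquad L=k^4,\qquad K=Lq^2,\qquad Q=K^{2c}.
\]
These choices give
\begin{equation}\label{eq:params}
q^{c-1}=L^2q^2\qquad\text{and}\qquad k^{u}\ge Q^{4c},
\end{equation}
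where the inequality holds because $K\le k^5$. Let $\F$ be the field with $Q$
elements. It has characteristic two and contains $\F_q$. Put $\Sigma=\F^4$. All
fields we use have size polynomial in $m$, so they can be constructed by
exhaustive search.

We express satisfiability as divisibility of polynomials, a standard device in
proof systems~\cite{BS,GGPR}.

\begin{lemma}\label{lem:encoding}
In polynomial time one can construct a basis of an $\F_2$-linear space $W$ of
$4$-tuples of polynomials over $\F$, and for each $r\in\F$ a set of elements of
$\Sigma$ said to be \emph{accepted at $r$}, with the following properties. Here
$v(r)\in\Sigma$ is the evaluation of $v\in W$ at $r$.
\begin{enumerate}
\item The dimension $d$ of $W$ satisfies $m\le d\le 5m\log Q$.
\item Distinct $v,v'\in W$ satisfy $v(r)=v'(r)$ for at most $3m$ points $r$.
\item If $\varphi$ is satisfiable, some $v^*\in W$ has $v^*(r)$ accepted at $r$
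for every $r$.
\item If $\varphi$ is unsatisfiable, each $v\in W$ has $v(r)$ accepted at $r$
for at most $3m$ points $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose distinct $\alpha_1,\dots,\alpha_m\in\F$, and let $Z$ be the monic
polynomial of degree $m$ with these roots. For a Boolean assignment $\xi$ and
$i\in\{1,2,3\}$, define polynomials $A_i^{\xi}$ and $C_i$ of degree less than
$m$ as follows. The value $A_i^{\xi}(\alpha_j)$ is the value under $\xi$ of the
variable in the $i$th literal of clause $j$. The value $C_i(\alpha_j)$ is $1$ if
that literal is positive and $0$ if it is negated. Then $A_i^{\xi}+C_i$ vanishes
at $\alpha_j$ exactly when the literal is true. Let
\[
W=\{(A_1^{\xi},A_2^{\xi},A_3^{\xi},U):\ \xi\text{ an assignment},\ \deg U<2m\},
\]
and accept $y\in\Sigma$ at $r$ if $\prod_{i=1}^3(y_i+C_i(r))=Z(r)y_4$.

The map $\xi\mapsto A_i^{\xi}$ is $\F_2$-linear and at most $3m$ variables occur
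in $\varphi$. This gives (1), and the degree bounds give (2). If $\xi$ satisfies
$\varphi$, then $Z$ divides $\prod_i(A_i^{\xi}+C_i)$, and taking $U$ to be the
quotient gives (3). If $\xi$ falsifies clause $j$, then for every $U$ the
polynomial $\prod_i(A_i^{\xi}+C_i)-ZU$ is nonzero at $\alpha_j$. Its degree is
less than $3m$, which gives (4).
\end{proof}

Write $g_1,\dots,g_d$ for the basis, and put $B=\{0,g_1,\dots,g_d\}$. For fixed
$p$ we have $d=O(m\log m)$, while $q\ge m^2$. By repeating clauses we may
therefore assume
\begin{equation}\label{eq:q}
q\ge 8cu(d+2).
\end{equation}
We use \eqref{eq:q} and $m\le d$ freely to absorb small factors into $q$.

We also need the discrete Loomis--Whitney inequality.

\begin{theorem}[\cite{LW}]\label{thm:LW}
Let $J\subseteq\F^c$, and let $J_j\subseteq\F^{c-1}$ be its image under deletion
of coordinate $j$. Then $|J|^{c-1}\le\prod_{j=1}^c|J_j|$.
\end{theorem}

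%======================================================================
\section{Hardness with Polynomially Many Demands}\label{sec:main}

\subsection{Overview of the Reduction}

A path in our instance builds a vector $v\in W$ by adding one basis vector at a
time. The graph cannot store $v$, so it stores a short fingerprint: it evaluates
$v$ at $c$ points and compresses each value to one symbol of $\F_q$. After each
step, the path must pay for edges that describe its current fingerprint. At the
end, the description must consist of accepted values. If $\varphi$ is
satisfiable, all paths build the same vector $v^*$ and share their edges.

If $\varphi$ is unsatisfiable, a path can still cheat by tailoring $v$ to its
own fingerprint function. We arrange that such paths can rarely share edges. An
edge describes only $c-1$ of the $c$ evaluations, and paths that differ in the
omitted point can share it. In a cheap solution, few vectors are described
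often. We call these vectors heavy. A path that leaves the heavy vectors must
first visit a neighbor of one. There are few such neighbors, and by
Theorem~\ref{thm:LW} each is very rarely described for all $c$ omissions at
once. So most paths stay among the heavy vectors, and those fail the final
check.

The main difficulty is to make the gap nearly as large as $k$. An edge has only
one position in a frame, so it must determine the \emph{whole} fingerprint of a
path that crosses it, including the omitted symbol. The intended solution has to
buy a copy of the edge for every value of that symbol. Without compression, this
overhead would exceed the penalty for cheating. We therefore put
\emph{uncompressed} evaluations on the edges and let each path read them through
its own compression maps. The overhead is then only $q$, while cheating requires
$q^{\Omega(c)}$ different descriptions.

Finally, there are far more than $k$ fingerprint functions. Each of the $k$
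frames runs through all of them in series. A $u$-wise independent schedule
decides which of them meet at which edges.

We borrow the following building blocks from~\cite{KWWY}.
\begin{itemize}
\item A \emph{contact edge} has weight $1$ and may belong to several frames.
\item A \emph{simple strand} is a directed path of three edges. The middle one
is a contact edge, and the other two have weight $0$ and belong to one frame.
\item A \emph{bundle} joins strands in parallel, and a \emph{chain} joins
bundles in series.
\end{itemize}
We describe directed graphs. The undirected instances are obtained by forgetting
directions.

\subsection{Soundness Against Short Lists}

We first prove the combinatorial statement behind the gap.

\begin{definition}[Tests, views, and labels]
Let $\Lambda$ be the set of all $Q^4$ $\F_q$-linear maps $\Sigma\to\F_q$.
\begin{itemize}
\item A \emph{test} is a pair $\rho=(r,\lambda)\in\F^c\times\Lambda^c$. A
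\emph{state} is an element of $\F_q^c$. The \emph{fingerprint} of $v\in W$ is
the state
\[
\sigma_\rho(v)=\bigl(\lambda_1(v(r_1)),\dots,\lambda_c(v(r_c))\bigr).
\]
\item For $j\in[c]$, the \emph{view of type $j$} of $\rho$ is
$x_j(r)=(j,(r_i)_{i\ne j})$. It omits $r_j$ and all of $\lambda$.
\item A \emph{label} for this view is a tuple $Y=(Y_i)_{i\ne j}$ of elements of
$\Sigma$. It is \emph{accepting} if each $Y_i$ is accepted at $r_i$. It
\emph{fits} a state $s$ in $\rho$ if $\lambda_i(Y_i)=s_i$ for all $i\ne j$.
\end{itemize}
\end{definition}

The map $\sigma_\rho$ is $\F_2$-linear. Let $R$ be the set of tests and $X$ the
set of views. Then $|R|=Q^{5c}$ and $|X|=cQ^{c-1}$. Each view belongs to exactly
$\Delta=Q^{4c+1}$ tests, and $c|R|=\Delta|X|$.

\begin{definition}\label{def:pass}
A \emph{list assignment} $\cL$ gives each view $x$ a set $\cL(x)$ of labels. It
\emph{passes} the test $\rho=(r,\lambda)$ if there are vectors
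$0=v_0,v_1,\dots,v_\nu\in W$, with consecutive differences in $B$, such that
\begin{enumerate}
\item for each $v$ in this sequence and each $j\in[c]$, some label in
$\cL(x_j(r))$ fits $\sigma_\rho(v)$; and
\item some accepting label in $\cL(x_1(r))$ fits $\sigma_\rho(v_\nu)$.
\end{enumerate}
\end{definition}

The sequence may have any length and may use basis vectors in any order. This
freedom will let us handle undirected paths.

\begin{lemma}\label{lem:lists}
If $\varphi$ is unsatisfiable and $|\cL(x)|\le L$ for every view $x$, then $\cL$
passes at most half of the tests.
\end{lemma}

\begin{proof}
Say that $v\in W$ \emph{touches} the view $x=(j,(r_i)_{i\ne j})$ if $Y_i=v(r_i)$
for some $Y\in\cL(x)$ and some $i\ne j$. Say that $v$ is \emph{present} at
$r\in\F^c$ if it touches all of $x_1(r),\dots,x_c(r)$. Put $\eta=K^{-(c-1)}$.
Call $v$ \emph{$j$-heavy} if it touches at least an $\eta$ fraction of the views
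of type $j$, and \emph{heavy} if it is $j$-heavy for some $j$.

\subparagraph*{There are few heavy vectors}
We use the usual counting argument for list recovery of a code with large
distance. Suppose that $J$ is a set of exactly $M=2cL/\eta$ vectors that are
$j$-heavy. Choose a uniform view of type $j$. Call $v\in J$ \emph{isolated} if
$v(r_i)\ne v'(r_i)$ for all $i\ne j$ and all other $v'\in J$. By
Lemma~\ref{lem:encoding}(2), a given $v$ fails to be isolated with probability
at most
\[
\frac{3mcM}{Q}=\frac{6mc^2L}{K^2}\,\eta<\frac{\eta}{2}.
\]
The expected number of isolated vectors that touch the view therefore exceeds
$M\eta/2=cL$. But each such vector has a witnessing pair $(Y,i)$, and no two
isolated vectors have the same one. There are at most $cL$ pairs, a
contradiction. Hence there are fewer than $cM$ heavy vectors.

Let $N$ consist of $0$ and all sums $v+g$ with $v$ heavy and $g\in B$. This set
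does not depend on the test, and
\[
|N|\le(d+2)cM=2c^2(d+2)LK^{c-1}\le K^c/q .
\]

\subparagraph*{Three unlikely events}
Choose a uniform test $(r,\lambda)$. The first two events depend only on $r$.

Event $\mathcal{E}_1$ is that, for some $i$, two distinct members of $N$ agree
at $r_i$, or some $v\in N$ has $v(r_i)$ accepted at $r_i$. By parts (2) and (4)
of Lemma~\ref{lem:encoding},
\[
\Pr[\mathcal{E}_1]\le c|N|^2\cdot\frac{3m}{Q}\le\frac{3cm}{q^2}\le\frac1q .
\]

Event $\mathcal{E}_2$ is that some member of $N$ that is not heavy is present at
$r$. For such a vector, consider the set of points of $\F^c$ at which it is
present. Each of the $c$ projections of this set has density less than $\eta$.
By Theorem~\ref{thm:LW}, the set has density at most $\eta^{c/(c-1)}=K^{-c}$.
Thus $\Pr[\mathcal{E}_2]\le|N|K^{-c}\le1/q$.

Now fix an $r$ for which neither event occurs, and let $I_r$ be the set of
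members of $N$ present at $r$. They all touch $x_1(r)$, and since
$\mathcal{E}_1$ fails they do so through distinct pairs $(Y,i)$. Hence
$|I_r|\le cL$. Since $\mathcal{E}_2$ fails, they are all heavy. It follows that
\[
N_r:=\{0\}\cup(I_r+B)\subseteq N,\qquad |N_r|\le(d+2)cL .
\]

Event $\mathcal{E}_3$ is that there are $v\in N_r$, $j\in[c]$, and
$Y\in\cL(x_j(r))$ such that $Y$ fits $\sigma_\rho(v)$ although $Y_i\ne v(r_i)$
for every $i\ne j$. The candidate triples $(v,j,Y)$ do not depend on $\lambda$.
For each of them, fitting requires $c-1$ independent uniform linear maps to
vanish on given nonzero vectors. This has probability $q^{-(c-1)}$. By
\eqref{eq:params},
\[
\Pr_\lambda[\mathcal{E}_3]\le\frac{(d+2)cL\cdot cL}{L^2q^2}\le\frac1q .
\]

\subparagraph*{Outside these events the test fails}
Suppose that none of the events occurs and that $v_0,\dots,v_\nu$ is as in
Definition~\ref{def:pass}. If a member of the sequence lies in $N_r$, then
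condition (1) and the failure of $\mathcal{E}_3$ show that it is present at $r$.
It then lies in $I_r$, so the next member lies in $N_r$. Since $v_0=0\in N_r$,
induction gives $v_\nu\in N_r$.

Let $Y$ be the accepting label from condition (2). Since $\mathcal{E}_3$ fails,
$Y_i=v_\nu(r_i)$ for some $i\ne1$. Then $v_\nu(r_i)$ is accepted at $r_i$, and
$v_\nu\in N$. This contradicts the failure of $\mathcal{E}_1$. So $\cL$ passes
at most a $3/q\le1/2$ fraction of the tests.
\end{proof}

\subsection{The Gadget for One Test}

There are $d+1$ \emph{layers}, numbered $0,\dots,d$. In layers below $d$, every
label is \emph{valid}. In layer $d$, only accepting labels are valid.

A \emph{station} has a layer $\ell$ and a view $x$. It consists of one contact
edge for each pair $(Y,z)$, where $Y$ is a label for $x$ valid in layer $\ell$
and $z\in\F_q$. All contact edges are vertex-disjoint. Suppose that $x$ is the
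view of type $j$ of a test $\rho=(r,\lambda)$. The \emph{state in $\rho$} of the
edge $(Y,z)$ is the state $s$ with $s_j=z$ and $s_i=\lambda_i(Y_i)$ for
$i\ne j$. In particular, $Y$ fits $s$.

Suppose that a set of stations is \emph{assigned} to $\rho$. We require that
their views are views of $\rho$, and that every view of $\rho$ occurs among them
in every layer. The \emph{gadget} for $\rho$ is built as follows.
\begin{itemize}
\item For each layer $\ell$ and state $s$, there is a \emph{column} $(\ell,s)$.
It is a chain with one bundle for each assigned station of layer $\ell$, in
order of type with ties broken arbitrarily. The nodes at the ends of its bundles
are new. The bundle for a station has a simple strand through each contact edge
of that station whose state in $\rho$ is $s$. A bundle may have no strands. The
two ends of the column are its \emph{entry} and \emph{exit}.
\item For $1\le\ell\le d$, \emph{transition edges} lead from the exit of
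$(\ell-1,s)$ to the entries of $(\ell,s)$ and $(\ell,s+\sigma_\rho(g_\ell))$.
\item A source has an edge to the entry of $(0,0)$, and each exit in layer $d$
has an edge to a sink.
\end{itemize}
All edges other than contact edges have weight $0$. Each contact edge of an
assigned station lies in exactly one column. Hence the columns are
vertex-disjoint, and a column meets the rest of the gadget only at its entry and
exit.

A path \emph{crosses} a column if it has a subpath inside the column joining the
entry and exit, in either direction. A path crossing $(\ell,s)$ uses, in every
assigned station of layer $\ell$, a contact edge whose label fits $s$.

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, one can select $q$ contact edges in each station,
by a rule depending only on its layer and view, so that in every gadget the
selected edges and the edges of weight $0$ contain a directed source--sink path.
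\end{lemma}

\begin{proof}
Write $v^*=\sum_{i=1}^d\beta_ig_i$ with $\beta_i\in\F_2$, and put
$v^{\ell}=\sum_{i\le\ell}\beta_ig_i$. In a station with layer $\ell$ and view
$(j,(r_i)_{i\ne j})$, take the label $Y=(v^{\ell}(r_i))_{i\ne j}$ and select
$(Y,z)$ for all $z\in\F_q$. The label is valid in layer $d$ by
Lemma~\ref{lem:encoding}(3). In the gadget for $\rho$, each bundle of the column
$(\ell,\sigma_\rho(v^{\ell}))$ contains a selected edge. By linearity of
$\sigma_\rho$, transition edges join these columns in order, starting from
$(0,0)$.
\end{proof}

\begin{lemma}\label{lem:path}
Let $P$ be a simple source--sink path in the gadget for $\rho$, with directions
ignored, and let $\cL$ be a list assignment. Suppose that for every column
$(\ell,s)$ crossed by $P$ and every view $x$ of $\rho$, some label in $\cL(x)$
is valid in layer $\ell$ and fits $s$. Then $\cL$ passes $\rho$.
\end{lemma}

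\begin{proof}
Since $P$ is simple, it crosses every column whose interior it enters. List the
crossed columns in order. The first is $(0,0)$ and the last is in layer $d$.

Between consecutive crossings, $P$ uses only transition edges. Transition edges
for different values of $\ell$ have no common endpoint, so these edges all
belong to one value of $\ell$. Each changes the state by $0$ or
$\sigma_\rho(g_\ell)$. In characteristic two, their total effect is also $0$ or
$\sigma_\rho(g_\ell)$.

The states of the crossed columns are therefore
$\sigma_\rho(v_0),\dots,\sigma_\rho(v_\nu)$ for a sequence with $v_0=0$ and
consecutive differences in $B$. The hypothesis gives condition (1) of
Definition~\ref{def:pass}. Applied to the last column, it gives condition (2).
\end{proof}

\subsection{Inapproximability for Polynomial $k$}

\subparagraph*{The reduction}
The number $\Delta$ is a power of two and exceeds $k$. Identify the times
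$1,\dots,k$ with distinct elements of $\F_\Delta$. For each view $x$, also
identify the $\Delta$ tests having that view with the elements of $\F_\Delta$.

Create a station $(\ell,x,\pi)$ for each layer $\ell$, view $x$, and polynomial
$\pi$ over $\F_\Delta$ of degree less than $u$. At time $t$, assign this station
to the test $\pi(t)$. This is the standard $u$-wise independent
family~\cite{Joffe}: by interpolation, the values of a uniform $\pi$ at any $u$
distinct points are independent and uniform. In particular, at each time, each
test is assigned exactly $\Delta^{u-1}$ stations for each layer and each of its
views. The number $S$ of stations satisfies
\begin{equation}\label{eq:S}
S=(d+1)|X|\Delta^{u}=(d+1)\,c\,|R|\,\Delta^{u-1}.
\end{equation}

For each time $t$ and test $\rho$, build the gadget for $\rho$ on the stations
assigned to it at time $t$. Call it gadget $(t,\rho)$. Frame $G_t$ joins the
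$|R|$ gadgets for time $t$ in series from a vertex $a$ to a vertex $b$,
identifying each sink with the next source. A station is assigned to only one
test at time $t$, so these gadgets meet only at the identified vertices. To
ensure feasibility, $G_t$ also has a \emph{bypass}: a private path from $a$ to
$b$ with $kS$ edges of weight $1$. The demands are $(a,b,t)$ for $t\in[k]$.

If $\varphi$ is satisfiable, Lemma~\ref{lem:yes} gives a directed solution of
weight $qS$. The next lemma handles the other case.

\begin{lemma}\label{lem:no}
If $\varphi$ is unsatisfiable, every solution has weight at least $kS/q$, even
when directions are ignored.
\end{lemma}

\begin{proof}
Let $\cH$ be a solution, and fix a simple $a$--$b$ path $P_t$ in $\cH\cap G_t$
for each $t$. If some $P_t$ is a bypass, we are done. Otherwise $P_t$ contains a
simple source--sink path in every gadget $(t,\rho)$. Call the pair $(t,\rho)$
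\emph{short} if this path crosses at most $k$ columns.

Suppose that more than a quarter of the $k|R|$ pairs are not short. Then some
$P_t$ crosses at least $k|R|/4$ columns. These are disjoint, and each crossing
uses $c\Delta^{u-1}$ contact edges. By \eqref{eq:S}, $P_t$ alone has weight at
least $kS/(4(d+1))\ge kS/q$. So we may assume that at least three quarters of
the pairs are short.

\subparagraph*{Extracting lists}
For a layer $\ell$ and view $x$, a \emph{request at $(\ell,x)$} is a triple
$(t,\rho,s)$ such that $(t,\rho)$ is short, $x$ is a view of $\rho$, and $P_t$
crosses column $(\ell,s)$ of gadget $(t,\rho)$. We regard requests at different
pairs $(\ell,x)$ as different. A label for $x$ \emph{fits} the request if it
fits $s$ in $\rho$. There are at most $k^2\Delta$ requests at $(\ell,x)$.

Start with empty lists and process each $(\ell,x)$ as follows. While some label
valid in layer $\ell$ fits at least $\Delta/k$ remaining requests at $(\ell,x)$,
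add that label to $\cL(x)$ and delete those requests. This adds at most $k^3$
labels per layer, so $|\cL(x)|\le(d+1)k^3\le L$. At the end,
\begin{equation}\label{eq:greedy}
\text{each valid label fits fewer than $\Delta/k$ remaining requests at
$(\ell,x)$.}
\end{equation}

By Lemma~\ref{lem:lists}, $\cL$ passes at most half of the tests. So for at
least $k|R|/4$ short pairs $(t,\rho)$, it does not pass $\rho$. By
Lemma~\ref{lem:path}, each such pair has a request that was not deleted.
\emph{Mark} exactly one remaining request for each such pair.

\subparagraph*{Marked requests rarely share edges}
A marked request $(t,\rho,s)$ at $(\ell,x)$ \emph{visits} the station
$(\ell,x,\pi)$ if $\pi(t)=\rho$. In that case $\cH$ contains a contact edge of
this station whose label fits the request. Charge the visit to one such edge.
Each marked request makes $\Delta^{u-1}$ visits. By \eqref{eq:S}, the number of
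visits is at least
\[
\frac{k|R|}{4}\,\Delta^{u-1}=\frac{kS}{4c(d+1)} .
\]
At a given station, the time determines the test, and each pair $(t,\rho)$ has
at most one marked request. So the visitors of a station have distinct times,
and there are at most $k$ of them.

Call a station \emph{crowded} if some valid label fits at least $u$ of its
visitors. Fix $\ell$ and $x$, and choose $\pi$ uniformly. The marked requests
have already been fixed. By \eqref{eq:greedy}, for a given valid label there are
at most $(\Delta/k)^u$ sets of $u$ marked requests at $(\ell,x)$ that it fits.
If the times in such a set are distinct, all its members visit $(\ell,x,\pi)$
with probability $\Delta^{-u}$. Otherwise they never all do. There are at most
$Q^{4(c-1)}$ labels, so by \eqref{eq:params} the station is crowded with
probability at most
\[
Q^{4(c-1)}k^{-u}\le Q^{-4}\le\frac{1}{8c(d+1)} .
\]
Crowded stations thus receive at most $kS/(8c(d+1))$ visits, and the other
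stations receive at least that many. An edge of a station that is not crowded is
charged fewer than $u$ times. By \eqref{eq:q}, the number of contact edges in
$\cH$ is at least
\[
\frac{kS}{8cu(d+1)}\ge\frac{kS}{q}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $p=\lceil3/\epsilon\rceil$. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the
optimum is at most $qS$ if $\varphi$ is satisfiable and at least $kS/q$ if it is
not. Both bounds hold for the directed and the undirected instance.

To obtain unit weights, let $E$ be the underlying edge set. Replace each edge of
weight $1$ by a path of $|E|$ edges that exists in the same frames, and then
give all edges weight $1$. In the satisfiable case the optimum is now at most
$|E|(qS+1)\le2|E|qS$. A partly bought replacement path is useless, so in the
unsatisfiable case the optimum is at least $|E|kS/q$. The gap is at least
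\[
\frac{k}{2q^2}>\frac{k}{q^3}=k^{1-3/p}\ge k^{1-\epsilon}.
\]

It remains to bound the size. We have $Q=q^{O(p^2)}$, $\Delta=q^{O(p^3)}$, and
$u=O(p^2)$, so $S=q^{O(p^5)}$. A station has at most $qQ^{4(c-1)}$ contact edges
and gives rise to $q^c$ bundles in each frame. Thus the instance, including
bypasses and replacement paths, has size $q^{O(p^5)}$. Since $q<2m^2$, it can be
built in polynomial time. Since $k=q^p$, we have $n\le k^{O(p^4)}$. That is,
$k\ge n^{\delta}$ with $\delta=\Omega(\epsilon^4)$.
\end{proof}

%======================================================================
\section{The Acyclic Special Case}\label{sec:dag}

Each directed frame above is acyclic, as are the frames in~\cite{KWWY}. In both
constructions, however, different frames can meet shared edges in different
orders, which creates cycles in the underlying graph. We can avoid this by
giving every test its own frame. The gap remains polynomial, although it is no
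longer close to the number of demands.

\begin{proof}[Proof of Theorem~\ref{thm:dag}]
Use the parameters of Section~\ref{sec:prelim} with $p=3$. Create just one
station for each layer and view, and assign it to every test having that view.
For each test $\rho$, create a frame consisting of the gadget for $\rho$, with
source $a$ and sink $b$, and a private bypass of $LQ^{c-1}$ edges of weight $1$.
Each of these $|R|$ frames has one demand, from $a$ to $b$.

In every gadget, each column has one bundle of each type, in increasing order of
type. So in all frames the edges advance in the same order: by layer, then by
type, then along a simple strand. The bypasses are private paths from $a$ to
$b$. Hence the underlying graph is acyclic.

If $\varphi$ is satisfiable, Lemma~\ref{lem:yes} gives a solution of weight
$q(d+1)cQ^{c-1}$. Suppose that $\varphi$ is unsatisfiable and that a solution
$\cH$ has weight less than $LQ^{c-1}/2$. Then $\cH$ contains no complete bypass.
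For each view $x$, collect the labels of all contact edges of $\cH$ in stations
with view $x$. Let $\cL(x)$ be this set if it has at most $L$ elements.
Otherwise call $x$ \emph{overfull} and let $\cL(x)$ be empty.

Fewer than $Q^{c-1}/2$ views are overfull, and each belongs to a $Q^{-(c-1)}$
fraction of the tests. So more than half of the tests have no overfull view. By
Lemma~\ref{lem:path}, $\cL$ passes all of those, contradicting
Lemma~\ref{lem:lists}. The gap is therefore at least
$L/(2qc(d+1))\ge L/q^2>q$, and the instance has size $q^{O(1)}$.
\end{proof}

%======================================================================
\section{Discussion}

Hardness close to $k$ cannot persist when $k$ is much larger than $n$. A
solution only needs to hit at most $T2^n$ cuts, namely those that separate a
demand in its frame. The corresponding covering linear program can be solved
with a minimum-cut oracle. Standard randomized rounding then gives ratio
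$O(n+\log T)$, and we may assume $T\le k$. So a polynomial relation between $k$
and $n$ is the right scale for Theorem~\ref{thm:main}. Our proof, however, loses
a factor $k^{\epsilon}$, and its exponent $\delta$ depends on $\epsilon$.

\begin{openquestion}
Is there an absolute constant $\delta>0$ for which approximation within
$k^{1-o(1)}$, or even within $k-\epsilon$, is $\NP$-hard on instances with
$k\ge n^{\delta}$?
\end{openquestion}

Khodaverdian et al.\ also asked about a lower bound of
$\Omega(T\cdot2^{\log^{1-\epsilon}n})$. In undirected graphs the
$2T$-approximation beats this bound, and Theorem~\ref{thm:main} shows that its
dependence on $T$ is nearly optimal for polynomially many frames. We do not
prove the product bound for directed graphs.

Finally, our near-linear dependence on $k$ uses the freedom to visit stations in
different orders. Theorem~\ref{thm:dag} gives only a small power of $k$.

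\begin{openquestion}
Does Theorem~\ref{thm:main} hold for $\kDTSN$ when the underlying graph is
acyclic?
\end{openquestion}

%======================================================================
%======================================================================
\appendix
\section{The Factor $k-\epsilon$ for Growing $k$}\label{app:exact}

This appendix proves Theorem~\ref{thm:exact}. Its notation is independent of the
parameters in Section~\ref{sec:prelim}.

A \textsf{Label Cover} instance has a bipartite graph with edge set $E$, left
and right label sets $\Sigma_A$ and $\Sigma_B$, and a map
$f_e:\Sigma_A\to\Sigma_B$ for each edge $e$. A labeling satisfies $e$ if $f_e$
maps the label of its left endpoint to the label of its right endpoint. The
\emph{value} is the largest fraction of edges that one labeling satisfies. In
the \emph{$h$-fold product}, vertices, edges, and labels are $h$-tuples, and the
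maps act coordinatewise. We use two known reductions from a \textsf{3SAT}
formula with $m$ clauses. Both give value $1$ if the formula is satisfiable.

\begin{theorem}[\cite{MR}]\label{thm:MR}
For every $s>0$, possibly depending on $m$, there is such a reduction that gives
value at most $s$ on unsatisfiable formulas. The graph has size
$\mathrm{poly}(m,1/s)$, the label sets have size at most
$2^{\mathrm{poly}(1/s)}$, and the running time is polynomial in these bounds.
\end{theorem}

\begin{theorem}[\cite{ALMSS,Raz}]\label{thm:Raz}
There are a constant $\theta<1$ and such a reduction, running in polynomial time
with label sets of constant size, for which unsatisfiable formulas give
instances whose $h$-fold products have value at most $\theta^h$ for all $h$.
\end{theorem}

\begin{definition}
A \emph{$k$-party system} has a finite set $\Omega$, a finite answer set $A$,
and a finite set $\Gamma_\omega$ of \emph{joint labels} for each
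$\omega\in\Omega$. For each party $t\in[k]$, each $\omega$ specifies a question
$x_t(\omega)$, and each $y\in\Gamma_\omega$ specifies an answer $y[t]\in A$. A
\emph{strategy} $F_t$ maps the questions of party $t$ to $A$. It \emph{agrees}
with $y\in\Gamma_\omega$ if $F_t(x_t(\omega))=y[t]$.

The system is \emph{satisfiable} if there are strategies $F_1,\dots,F_k$ such
that every $\omega$ has a joint label agreeing with all of them. It is
\emph{$s$-sound} if, for any strategies of any two distinct parties, at most
$s|\Omega|$ elements $\omega$ have a joint label agreeing with both.
\end{definition}

The next lemma is the construction of~\cite{KWWY}, with joint labels in place of
all consistent tuples of answers.

\begin{lemma}\label{lem:party}
From an explicitly given $k$-party system, one can build in polynomial time an
instance of $\kTSN$ or $\kDTSN$ whose optimum is at most $|\Omega|$ if the
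system is satisfiable, and at least $(k-k^2s/2)|\Omega|$ if it is $s$-sound.
\end{lemma}

\begin{proof}
Create a contact edge $(\omega,y)$ for each $\omega$ and $y\in\Gamma_\omega$.
Frame $t$ is a chain with one bundle for each question $x$ of party $t$, and its
demand joins the ends of the chain. The bundle for $x$ has one branch for each
answer $\beta\in A$. This branch is itself a chain, with one bundle for each
$\omega$ such that $x_t(\omega)=x$. That inner bundle has a simple strand
through each edge $(\omega,y)$ with $y[t]=\beta$, and one more through a new
contact edge used nowhere else.

Each contact edge occurs at most once in a frame, so the frame is a
series-parallel graph. With or without directions, a simple path for demand $t$
chooses one branch for each question, which defines a strategy $F_t$. It uses
exactly one contact edge for each $\omega$, and it can use $(\omega,y)$ exactly
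when $F_t$ agrees with $y$. In a satisfiable system, all $k$ paths can therefore
use the same $|\Omega|$ contact edges. In an $s$-sound system, any two paths
share at most $s|\Omega|$ contact edges, so their union has weight at least
$k|\Omega|-\binom{k}{2}s|\Omega|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $s=\epsilon/k^2$. By Lemma~\ref{lem:party}, a gap greater than $k-\epsilon$
follows from any system that is satisfiable when the formula is, and $s$-sound
when it is not. We give two such systems. In both, a labeling of value $1$
directly supplies strategies and joint labels that satisfy the system, so we
only check soundness and size.

\emph{Part 1.} Apply Theorem~\ref{thm:MR} with error $s/4$. Choose a prime $P$
between $\max(k,|E|)$ and twice that number, and let $\Omega=E\times\F_P^2$.
Number the edges at each right vertex starting from $0$. Given
$\omega=(e,\mu,\nu)$, let $v$ be the right endpoint of $e$ and $D$ its degree.
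Let $e_t$ be the edge at $v$ with number $((\mu+\nu t)\bmod P)\bmod D$. The
question to party $t$ is the left endpoint of $e_t$. The joint labels are the
tuples $y\in\Sigma_A^k$ for which all $f_{e_t}(y_t)$ are equal, and $y[t]=y_t$.

Fix strategies for parties $t\ne t'$. First suppose that $e_t$ and $e_{t'}$ were
independent uniform edges at $v$. Since $v$ is chosen in proportion to its
degree, $e_t$ would be uniform in $E$. Projecting the answer of $t'$ along
$e_{t'}$ would give a random label for $v$ that is independent of $e_t$ given
$v$. So the two projected answers would agree with probability at most $s/4$. In
the actual system, $\mu+\nu t$ and $\mu+\nu t'$ are independent and uniform in
$\F_P$. Given $v$, each pair of edges thus has probability at most $(2/D)^2$,
which is four times its uniform probability. Hence the system is $s$-sound.

Its size is at most $m^{O(1)}2^{(k/\epsilon)^{C}}$ for an absolute constant $C$.
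For $k=\lfloor(\log m)^{1/C}\rfloor$ and fixed $\epsilon$, this is polynomial in
$m$. Then $k\ge(\log n)^{1/(2C)}$ for large $m$, so we may take $\gamma=1/(2C)$.

\emph{Part 2.} We use Feige's system~\cite{Feige}. Start from
Theorem~\ref{thm:Raz}. Choose $h=O(\log(k/\epsilon))$ large enough that
$\theta^{h/6}\le s$ and that greedy selection finds $k$ words in $\{0,1\}^h$ at
pairwise Hamming distance at least $h/3$. Give one word to each party. Let
$\Omega=E^h$, with joint labels $y\in\Sigma_A^h$. For $\omega=(e_1,\dots,e_h)$,
define the question and answer of a party coordinatewise. If its $i$th bit is
$1$, they are the left endpoint of $e_i$ and $y_i$. Otherwise they are the right
endpoint of $e_i$ and $f_{e_i}(y_i)$.

Any two parties can be ordered so that, in at least $h/6$ coordinates, the first
receives the left endpoint and the second receives the right endpoint. Fix the
edges in all other coordinates. The two strategies then give a labeling of the
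product on the chosen coordinates. If a joint label agrees with both strategies,
this labeling satisfies the corresponding product edge. This happens with
probability at most $\theta^{h/6}\le s$.

The system has size $m^{O(\log(k/\epsilon))}$. Take $C=\lceil2/\epsilon\rceil$
and $k=2^{\lceil\log m\rceil^{C}}$. The reduction runs in quasipolynomial time,
and $\log n=O((\log m)^{C+1})$. Since $(C+1)(1-\epsilon)<C$, we have
$k\ge2^{\log^{1-\epsilon}n}$ for large $m$. A polynomial-time
$(k-\epsilon)$-approximation on these instances would therefore decide
\textsf{3SAT} in quasipolynomial time.
\end{proof}

\end{document}
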